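\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Cp}{\mathcal{C}^{+}}
\newcommand{\Cs}{\mathcal{C}^{\pm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Service Placement with Correlated Normal Demands:
Tight Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Services with independent normal demands can be placed in datacenters almost
optimally by sorting. We determine what can be achieved in polynomial time when
the demands are jointly normal and correlated. Let $\lambda$ be a lower bound on
the eigenvalues of the correlation matrix. Put $\rho=\sqrt{2-\lambda}$ if the
correlations are nonnegative, and $\rho=1/\sqrt\lambda$ if they have arbitrary
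signs. For any number of bins and any capacities, we find a placement whose
expected overflow, or overflow probability, is at most $1+\epsilon$ times the
optimum for standard deviations inflated by $(1+\epsilon)\rho$. The guarantee
has an additive error of $O(\epsilon^{-2})$ services per bin, and the optimum is
over placements whose mean loads fit the bins. For $\lambda<1$, achieving this
with any factor below $\rho$ is NP-hard, already for a large constant number of
equal bins.
\end{abstract}

\section{Introduction}

A cloud provider that books capacity in several datacenters relies on the
fluctuations of different services to cancel each other. How well they cancel
depends on which services share a datacenter. Shabtai, Raz and Shavitt
\cite{SRS15} studied this placement problem for \emph{independent} normal
demands. They considered three costs: the expected overflow (SP-MED), the
largest overflow probability of a bin (SP-MWOP), and the probability that some
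bin overflows (SP-MOP). Their solution, called risk unbalancing, sorts the
services by variance to mean ratio, sorts the bins by capacity, and gives each
bin a segment of the list.

Independence is a strong assumption. Services have common users, call each
other, and react to the same events. Once covariances enter, the risk of a
service depends on its neighbors, and the sorted placement can be far from
optimal. We ask how much of the optimal multiplexing gain an efficient algorithm
can still recover.

We measure the loss by the factor by which the fluctuations appear to grow. An
algorithm has factor $r$ if it does as well as the best placement would do with
all standard deviations multiplied by $r$. As in the error analysis of
\cite{SRS15}, we compare with placements whose mean loads fit the bins, and we
allow an additive error of a few services per bin. Some such allowance is needed
even for deterministic demands, because of the \textsc{Partition} problem. We
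also allow a factor $1+\epsilon$ in the cost.

For jointly normal demands we find the best factor exactly. It is the same for
the three costs, and it depends on a lower bound $\lambda\in[0,1]$ on the
eigenvalues of the correlation matrix:
\begin{center}
\begin{tabular}{l|c|c}
 & \ eigenvalues at least $\lambda$\ \ & \ no eigenvalue bound\ \\ \hline
nonnegative correlations\ \ & $\sqrt{2-\lambda}$ & $\sqrt2$\\
arbitrary correlations & $1/\sqrt\lambda$ & no constant factor
\end{tabular}
\end{center}
Every factor above the threshold is achievable in polynomial time, with the
number of bins and their capacities part of the input
(Theorem~\ref{thm:alg}). Every factor $r\ge1$ below it is NP-hard to achieve,
for a sufficiently large constant number of equal bins
(Theorem~\ref{thm:hard}). Independent demands are the endpoint $\lambda=1$.

To see what this means, suppose that correlations are nonnegative and that some
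placement overflows each bin with a very small probability $p$. With extra
capacity for $O_\epsilon(\sqrt{\log(1/p)})$ services per bin we can guarantee
$p^{1/2-\epsilon}$, while guaranteeing $p^{1/2+\epsilon}$ is NP-hard. The loss
disappears when the correlations come from a few known common factors
(Theorem~\ref{thm:factor}).

\section{Related work}

Stochastic bin packing goes back to Kleinberg, Rabani and Tardos \cite{KRT00}
and to Goel and Indyk \cite{GI99}. The normal model was applied to virtual
machines by Wang, Meng and Zhang \cite{WMZ11}. Breitgand and Epstein \cite{BE12}
introduced sorting by variance to mean ratio, and \cite{SRS15} developed it for
given bins of unequal capacities. Cohen et al.\ \cite{CKMZ19} give constant
factor algorithms for the number of bins. These guarantees are for independent
or uncorrelated demands. Correlated demands have been treated by heuristics
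\cite{Meng10} and by integer programming \cite{ZJS18}. We know of no earlier
approximation guarantee for the three placement problems with a general
covariance matrix.

Our algorithm uses several known ideas. Combining a convex quadratic form with
its linearized diagonal is due to Skutella \cite{Sku01}. Klimm et al.\
\cite{KPRS22} use such a relaxation for packing under nonnegative positive
semidefinite constraints. The new difficulty here is that the division of each
capacity between mean load and safety margin must also be chosen, and this
choice is not convex. We handle it with an approximate form of the double
sorting of \cite{SRS15}, followed by grouping and guessing in the style of
\cite{FL81,CK05}. Our rounding drops constraints as Beck and Fiala do
\cite{BF81}. It chooses its directions as in algorithmic discrepancy theory
\cite{BG17}, using multiplicative weights as in \cite{LRR17}.

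On the negative side, it is NP-hard to distinguish zero discrepancy from large
discrepancy \cite{CNN11}, which already indicates that unrestricted signed
correlations are intractable. Our reduction builds on the long code reductions
for Max-$k$-Cut and coloring \cite{KKMO07,DMR09,GS13}, and uses the Markov
operator of Guruswami and Sinop \cite{GS13}. Those reductions produce graphs. We
need a positive semidefinite matrix, and obtaining one without shrinking the gap
takes an additional step.

\section{Unbalanced levels, balanced directions: An overview of the technique}
\label{sec:overview}

Two examples show the forces at work. In both there are $k$ bins, each taking
$k$ out of $k^2$ services of equal mean. In the first, $k$ independent services
have variance $1$ and the others are deterministic. The standard deviations of
the bins sum to $\sqrt k$ if the risky services are together, and to $k$ if they
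are spread out. In the second, all variances are $1$, and the services form $k$
independent teams with perfect correlation inside each team. A sorted list may
keep the teams together, which gives every bin standard deviation $k$. Spreading
each team gives $\sqrt k$. So risk should sometimes be concentrated and
sometimes spread.

One function captures both effects. If a bin receives a fraction $x_i$ of each
service $i$, we charge it the variance
\[
W(x)=x^{T}(\Sigma-\lambda D)x+\sum_i V_ix_i ,
\]
where $\Sigma$ is the covariance matrix and $D=\mathrm{diag}(V_1,\dots,V_n)$ is
its diagonal. The square root of the first term is convex and favors spreading.
The square root of the second is concave and favors concentration. On sets of
services, $\sqrt W$ exceeds the true standard deviation by at most the factor in
the table. We show that essentially nothing else needs to be lost.

Suppose that we know a \emph{risk level} $t_j$ for each bin $j$. The constraints
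$W(x_j)\le t_j^2$ are convex, so a convex program can spread the correlated
directions. Although there are exponentially many ways to choose the levels, a
polynomial list of choices suffices. The reason is that a coarse form of risk
unbalancing survives correlation: a bin that is \emph{much} riskier than another
may be assumed to be the larger one. Finally we round the fractional solution.
Independent rounding would bound the variance of a bin by $W$ only in
expectation, so we use a deterministic walk that controls all bins at once.

For the lower bound, think of services as vertices of a graph, of bins as
colors, and of edges as positive covariances. A color class of a proper coloring
pays only for the diagonal. We make the edges so heavy that a random class pays
for them about as much as for the diagonal, and show that it is hard to do
better than random. Edges this heavy leave no room to spare in positive
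semidefiniteness, and the graphs obtained from 2-to-1 games miss it by a factor
of two. We repair this by adding light edges that swap paired coordinates of the
long code. They double the effect of the diagonal on the offending eigenvectors,
and they cost the intended coloring almost nothing.

\section{Formal treatment}

The input consists of capacities $c_1\ge\dots\ge c_k\ge0$, a vector
$\mu\in\R^n_{\ge0}$ and a positive semidefinite matrix $\Sigma$. The demands are
jointly normal with mean $\mu$ and covariance $\Sigma$. Write $V_i=\Sigma_{ii}$
and $D=\mathrm{diag}(V)$. For $S\subseteq[n]$ let $\mu(S)=\mu\cdot1_S$ and
$\sigma(S)^2=1_S^T\Sigma1_S$. Additive errors are measured in units of
\[
b=\max_i\,\max\{\mu_i,\sqrt{V_i}\}>0,
\]
the size of one service. A \emph{placement} is a partition
$\mathcal S=(S_1,\dots,S_k)$ of $[n]$, possibly with empty parts. It is
\emph{admissible} if $\mu(S_j)\le c_j$ for all $j$. A \emph{fractional
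placement} is a list of vectors $x_1,\dots,x_k\in[0,1]^n$ that sum to the
all-ones vector.

For $0\le\lambda\le1$, let $\Cs_\lambda$ be the class of covariance matrices
with $\Sigma\succeq\lambda D$. Let $\Cp_\lambda$ consist of those members that
have no negative entry. We set
\[
\rho=\sqrt{2-\lambda}\ \text{ for }\Cp_\lambda,\qquad
\rho=1/\sqrt\lambda\ \text{ for }\Cs_\lambda ,
\]
with $\rho=\infty$ for $\Cs_0$. The algorithm is given $\lambda$.

\subsection{Three cost functions}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function,
and let $g(z)=\phi(z)-z(1-\Phi(z))$. A bin with spare capacity $s=c_j-\mu(S_j)$
and standard deviation $t=\sigma(S_j)$ is charged
\[
f(s,t)=\begin{cases}
t\,g(s/t)&\text{in SP-MED},\\
1-\Phi(s/t)&\text{in SP-MWOP},\\
-\ln\Phi(s/t)&\text{in SP-MOP}.
\end{cases}
\]
For $t=0$ the charge is $0$ if $s\ge0$, and the limit as $t\downarrow0$
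otherwise. The cost of a placement is the maximum of the charges in SP-MWOP, and
their sum in the other two problems. In SP-MOP a cost $u$ corresponds to the
overflow probability $1-e^{-u}$, so a factor $1+\epsilon$ in the cost is at most
that factor in the probability.

\subsection{Which properties of the cost do we use?}

Apart from the decay of the normal tail, we need two properties. Both are
immediate for the three costs, using the log-concavity of $\Phi$ for SP-MOP.
\begin{description}
\item[(P1)] $f$ is nonnegative and nonincreasing in $s$. For $s\ge0$ it is
convex in $s$ and nondecreasing in $t$.
\item[(P2)] $f(\theta s,\theta t)=\theta^\nu f(s,t)$ for $\theta>0$, where
$\nu=1$ in SP-MED and $\nu=0$ otherwise.
\end{description}

\subsection{The results}

Let $\cost_E(\mathcal S)$ be the cost of $\mathcal S$ after every capacity is
raised by $E$. Let $\OPT(r,E)$ be the least cost of an admissible placement when
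each nonempty bin is charged
\[
f\bigl(c_j-\mu(S_j),\ r\sigma(S_j)+E\bigr).
\]
It is $\infty$ if no placement is admissible. Thus $\OPT(1,0)$ is the true
optimum over admissible placements.

\begin{theorem}\label{thm:alg}
For every $0<\epsilon\le1$ there are $H=O(\epsilon^{-2})$ and a deterministic
polynomial time algorithm with the following guarantee. For each of the three
problems, any $k$, any capacities, and any $\Sigma$ in $\Cp_\lambda$
$(\lambda\ge0)$ or in $\Cs_\lambda$ $(\lambda>0)$, it returns a placement with
\[
\cost_{Hb}(\mathcal S)\le(1+\epsilon)\,\OPT\bigl((1+\epsilon)\rho,\ Hb\bigr).
\]
In SP-MWOP the leading factor $1+\epsilon$ can be omitted.
\end{theorem}

The factor $\rho$ cannot be lowered, even if all other errors are allowed to be
much larger.

\begin{theorem}\label{thm:hard}
Fix a rational $0\le\lambda<1$, one of the classes $\Cp_\lambda,\Cs_\lambda$,
and constants $1\le r<\rho$, $C\ge1$ and $0<\gamma<1/2$. There is a constant $k$
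such that, for each of the three problems and for instances of the class with
$k$ equal bins, it is NP-hard to find a placement with
\[
\cost_E(\mathcal S)\le C\cdot\OPT(r,E),\qquad\text{where }E=n^{1/2-\gamma}b .
\]
\end{theorem}

In terms of chance constraints, Theorem~\ref{thm:alg} reads as follows.

\begin{corollary}\label{cor:z}
In the setting of Theorem~\ref{thm:alg}, let $z\ge0$ be given, and suppose that
some placement has $\mu(S_j)+z\sigma(S_j)\le c_j$ for all $j$. In polynomial
time one can find a placement with
\[
\mu(S_j)+\frac{z}{(1+\epsilon)\rho}\,\sigma(S_j)\le c_j+(1+z)Hb
\qquad\text{for all }j.
\]
\end{corollary}

\begin{proof}
Solve SP-MWOP with capacities $c_j+zHb$. For these capacities,
$\OPT((1+\epsilon)\rho,Hb)\le1-\Phi\bigl(z/((1+\epsilon)\rho)\bigr)$. \qed
\end{proof}

\begin{theorem}\label{thm:factor}
Suppose that $\Sigma$ is given as $\mathrm{diag}(V')+AA^T$, where $V'\ge0$ and
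$A$ has $d\ge1$ columns. Then the guarantee of Theorem~\ref{thm:alg} holds with
$\rho=1$ and $H=O(d/\epsilon)$.
\end{theorem}

The exponent of the running time depends on $\epsilon$. We describe the
algorithms in real arithmetic; they have enough slack for polynomial precision
to suffice. The number of bins in Theorem~\ref{thm:hard} grows as $r$ approaches
$\rho$, and we do not determine the threshold for a particular small $k$, such
as $k=2$.

\section{The algorithm}

Throughout this section we use the parameters
\[
\delta=\epsilon/20,\qquad h=\lceil12/\delta\rceil,\qquad
\tau=(h+1)b/\delta,\qquad H=2(h+1)/\delta .
\]

\subsection{The surrogate variance}

Let $K=\Sigma-\lambda D\succeq0$. For $x\ge0$ put $W(x)=x^TKx+V\cdot x$ and
$w(x)=\sqrt{W(x)}$.

\begin{lemma}\label{lem:W}
For all sets $S$, vectors $x,y,y_a\ge0$ and numbers $\theta_a\ge0$:
\begin{enumerate}
\item[(i)] $w(1_S)\le\rho\,\sigma(S)$, and $W\le2n^2b^2$ on $[0,1]^n$;
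\item[(ii)] $w(x+y)\le w(x)+w(y)$;
\item[(iii)] $W(\sum_a\theta_ay_a)\le
\max\{1,\sum_a\theta_a\}\cdot\sum_a\theta_aW(y_a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $W(1_S)=\sigma(S)^2+(1-\lambda)V\cdot1_S$. The sum $V\cdot1_S$ is at
most $\sigma(S)^2$ in $\Cp_\lambda$, and at most $\sigma(S)^2/\lambda$ in
$\Cs_\lambda$. Together with $|\Sigma_{ii'}|\le b^2$ this gives (i). Part (ii)
follows from $W(x+y)=W(x)+W(y)+2x^TKy$ and the Cauchy--Schwarz inequality. For
(iii), convexity bounds the quadratic term by
$(\sum_a\theta_a)\sum_a\theta_ay_a^TKy_a$, and the other term is linear and
nonnegative. \qed
\end{proof}

\subsection{Risk profiles}

\begin{definition}
The \emph{levels} are the numbers $\tau(1+\delta)^l\le2n\tau$ with
$l=0,1,2,\dots$. A \emph{plan} declares each bin open or closed. It specifies a
fractional placement with $x_j=0$ on the closed bins, and gives every open bin a
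\emph{label} $(s_j,t_j)$, where $s_j\ge0$ and $t_j$ is a level. The plan has
\emph{slack} $m$ if every open bin satisfies
\[
\mu\cdot x_j+(1+\delta)^{-m}s_j\le c_j
\qquad\text{and}\qquad w(x_j)\le(1+\delta)^mt_j .
\]
The \emph{price} of a label is $\hat f(s,t)=f(s,(1+\delta)^9t)$. The price of
the plan is the sum of the prices of its labels, or their maximum in SP-MWOP.
Its \emph{profile} is the set of open bins together with their levels.
\end{definition}

The next lemma removes the nonconvexity. It is proved in
Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
Suppose that $0<c_1\le3n^2c_k$. For fixed $\delta$ one can compute in polynomial
time a list of profiles with the following property. For every plan of slack $0$
there is a plan of slack $3$ whose profile is on the list and whose price is at
most $1+\delta$ times as large. In SP-MWOP the price does not increase.
\end{lemma}

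\subsection{Rounding}

The following lemma is proved in Appendix~\ref{app:round}. Its error does not
depend on $k$.

\begin{lemma}\label{lem:round}
From a fractional placement one can compute in polynomial time a placement such
that $S_j=\emptyset$ whenever $x_j=0$, and such that for all $j$
\[
\mu(S_j)\le\mu\cdot x_j+hb,\qquad \sigma(S_j)\le(1+\delta)w(x_j)+(h+1)b .
\]
\end{lemma}

\subsection{The profile algorithm}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}\underline{\textit{The profile algorithm}}\end{center}
\begin{enumerate}
\item Record as a candidate the placement that uses only bin $1$.
\item If $c_1\ge2n^2b$, discard the bins with $c_j<c_1/(2n^2)$. Otherwise add
$b$ to every capacity. Now $c_1\le3n^2c_k$.
\item For each profile of Lemma~\ref{lem:profile}, consider the fractional
placements on its open bins that satisfy
\[
w(x_j)\le(1+\delta)^4t_j,\qquad \mu\cdot x_j\le c_j+b .
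\]
Minimize over them the sum (in SP-MWOP, the maximum) of
$f(c_j+b-\mu\cdot x_j,\,(1+\delta)^6t_j)$ over the open bins. If a solution is
found, round it by Lemma~\ref{lem:round} and record it as a candidate.
\item Return the candidate with the least $\cost_{Hb}$ in the original instance.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[of Theorem~\ref{thm:alg}]
Let $\mathcal S^*$ be an admissible placement that attains
$Z=\OPT((1+\epsilon)\rho,Hb)$.

Suppose first that $\mathcal S^*$ uses a discarded bin, and put
$u=c_1/(2n^2b)\ge1$. By (P1), $Z\ge f(ub,b)$. The first candidate has spare
capacity at least $n^2ub$ and standard deviation at most $nb$. Its cost is
therefore at most
\[
f(n^2ub,nb)=n^\nu f(nub,b)\le f(ub,b)\le Z .
\]
For SP-MED the middle inequality says that $zg(z)$ is nonincreasing for $z\ge1$.
This holds because its derivative is $\phi(z)-2z(1-\Phi(z))$ and
$1-\Phi(z)\ge z\phi(z)/(1+z^2)$.

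Otherwise $\mathcal S^*$ gives a plan of slack $0$. Open its nonempty bins, let
$s_j$ be the original spare capacity, and let $t_j$ be the least level that is
at least $w(1_{S^*_j})$. By Lemma~\ref{lem:W}(i) this level exists, and
$t_j\le(1+\delta)\rho\sigma(S_j^*)+\tau$. Since
$(1+\delta)^{10}\le1+\epsilon\le2$ and $Hb=2\tau$, the price is at most $Z$.
Lemma~\ref{lem:profile} gives a plan of slack $3$ with a listed profile and
price $Z'\le(1+\delta)Z$. In SP-MWOP, $Z'\le Z$. Let $x^*$ be its fractional
placement, and from now on let $(s_j,t_j)$ be its labels.

The program of Step~3 for this profile is convex, by (P1) and the convexity of
$W$. Put $\theta=\delta^2/(2n^2)$. Let $x'$ be any fractional placement on the
open bins, and let $x=(1-\theta)x^*+\theta x'$. By Lemma~\ref{lem:W},
$w(x_j)\le w(x_j^*)+\delta b$. Also $\mu\cdot x_j\le\mu\cdot x_j^*+b$. So $x$ is
feasible, and by (P1) and (P2) its term for bin $j$ is at most
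\[
f\bigl((1+\delta)^{-3}s_j,(1+\delta)^6t_j\bigr)\le\hat f(s_j,t_j).
\]
Thus the feasible points of value at most $Z'$ contain a copy of the whole
domain scaled by $\theta$. The ellipsoid method therefore finds a feasible point
of value at most $Z'$ in polynomially many steps.

After this point $x$ is rounded, the closed bins are empty, and every open bin
has
\[
\sigma(S_j)\le(1+\delta)^5t_j+\delta\tau\le(1+\delta)^6t_j .
\]
Step~2, the program and the rounding together use at most $(h+2)b\le Hb$ extra
capacity. By (P1), this candidate has $\cost_{Hb}\le Z'$. \qed
\end{proof}

Theorem~\ref{thm:factor} uses the same algorithm with another surrogate; see
Appendix~\ref{app:factor}.

\section{The matching lower bound}

The lower bound comes from the following gap problem. We prove its hardness in
Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
Fix a class as in Theorem~\ref{thm:hard} and a number $1<r'<\rho$. There are an
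integer $k$, a rational $y>0$ and an increasing convex function $\Gamma$ on
$[0,1]$, with $\Gamma(1/k)\ge r'^2y$, for which the following holds. Given a
matrix $\Sigma$ in the class with all $V_i\le2$, and positive weights $\pi_i$
that sum to $1$, it is NP-hard to distinguish between two cases:
\begin{description}
\item[Yes:] the services can be partitioned into $k$ sets, each with
$\pi(S)=1/k$ and $\sigma(S)^2\le y$;
\item[No:] every set $S$ has $\sigma(S)^2\ge\Gamma(\pi(S))$.
\end{description}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:hard}]
Choose $r<r''<r'<\rho$ with $r''\le r+1$, and apply Lemma~\ref{lem:gap} with
$r'$. Take $N$ independent copies of its instance. The resulting block diagonal
matrix is in the same class. Give each service the mean $M\pi_i$, where $M\ge1$
is any polynomially bounded integer. Put $\sigma_0=\sqrt{Ny}$, and take $k$ bins
of capacity
\[
c=MN/k+z\sigma_0 ,
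\]
where $z$ is a large integer constant. We have $b\le2M$, and $n$ is $N$ times
the original number of services. So a polynomially large $N$ ensures
$E\le(r''-r)\sigma_0$. We may choose $N$ so that $\sigma_0$ is an integer.

In the Yes case, use the given partition in every copy. It is admissible, and by
(P1) and (P2) it shows that
\[
\OPT(r,E)\le k\,\sigma_0^\nu f(z,r'').
\]
In the No case, every placement has a bin of total weight at least $N/k$. By
Jensen's inequality over the copies, the variance of this bin is at least
$N\Gamma(1/k)\ge r'^2\sigma_0^2$. Its spare capacity, including the extra $E$,
is at most $(z+1)\sigma_0$. Hence every placement has
\[
\cost_E\ge\sigma_0^\nu f(z+1,r').
\]
For each of the three costs and fixed $t$, we have
$\ln f(z,t)=-z^2/(2t^2)+O(\ln z)$ as $z\to\infty$. As $r''<r'$, we can choose
$z$ with $f(z+1,r')>2Ck\,f(z,r'')$. The cost of a placement as in the theorem
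then tells the two cases apart. \qed
\end{proof}

The same instances show that $(1+\epsilon)\rho$ cannot be replaced by any
$1\le r<\rho$ in Corollary~\ref{cor:z}, unless $\mathrm P=\mathrm{NP}$. In the
Yes case the hypothesis of the corollary holds. In the No case some bin has
$\mu(S)+(z/r)\sigma(S)\ge c+z(r'/r-1)\sigma_0$, which exceeds $c+(1+z)Hb$ for
large $N$.

\begin{thebibliography}{99}

\bibitem{BG17} N. Bansal, S. Garg. Algorithmic discrepancy beyond partial
coloring. STOC 2017.

\bibitem{BKS19} B. Barak, P. Kothari, D. Steurer. Small-set expansion in
shortcode graph and the 2-to-2 conjecture. ITCS 2019.

\bibitem{BF81} J. Beck, T. Fiala. ``Integer-making'' theorems. Discrete Appl.
Math. 3, 1981.

\bibitem{BE12} D. Breitgand, A. Epstein. Improving consolidation of virtual
machines with risk-aware bandwidth oversubscription in compute clouds. INFOCOM
2012.

\bibitem{CNN11} M. Charikar, A. Newman, A. Nikolov. Tight hardness results for
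minimizing discrepancy. SODA 2011.

\bibitem{CK05} C. Chekuri, S. Khanna. A polynomial time approximation scheme for
the multiple knapsack problem. SIAM J. Comput. 35, 2005.

\bibitem{CKMZ19} M. C. Cohen, P. W. Keller, V. Mirrokni, M. Zadimoghaddam.
Overcommitment in cloud services: bin packing with chance constraints.
Management Science 65, 2019. arXiv:1705.09335.

\bibitem{DKKMS18} I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra. Towards a
proof of the 2-to-1 games conjecture? STOC 2018.

\bibitem{DMR09} I. Dinur, E. Mossel, O. Regev. Conditional hardness for
approximate coloring. SIAM J. Comput. 39, 2009.

\bibitem{FL81} W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved
within $1+\epsilon$ in linear time. Combinatorica 1, 1981.

\bibitem{GI99} A. Goel, P. Indyk. Stochastic load balancing and related
problems. FOCS 1999.

\bibitem{GS13} V. Guruswami, A. K. Sinop. Improved inapproximability results for
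maximum $k$-colorable subgraph. Theory of Computing 9, 2013.

\bibitem{KKMO07} S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal
inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput.
37, 2007.

\bibitem{KMS17} S. Khot, D. Minzer, M. Safra. On independent sets, 2-to-2 games,
and Grassmann graphs. STOC 2017.

\bibitem{KMS18} S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann
graph have near-perfect expansion. FOCS 2018; Ann. of Math. 198, 2023.

\bibitem{KRT00} J. Kleinberg, Y. Rabani, \'E. Tardos. Allocating bandwidth for
bursty connections. SIAM J. Comput. 30, 2000.

\bibitem{KPRS22} M. Klimm, M. E. Pfetsch, R. Raber, M. Skutella. Packing under
convex quadratic constraints. Math. Program. 192, 2022.

\bibitem{LRR17} A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy
minimization via the multiplicative weight update method. IPCO 2017.

\bibitem{Meng10} X. Meng, C. Isci, J. Kephart, L. Zhang, E. Bouillet,
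D. Pendarakis. Efficient resource provisioning in compute clouds via VM
multiplexing. ICAC 2010.

\bibitem{SRS15} G. Shabtai, D. Raz, Y. Shavitt. Stochastic service placement.
arXiv:1503.02413, 2015.

\bibitem{Sku01} M. Skutella. Convex quadratic and semidefinite programming
relaxations in scheduling. J. ACM 48, 2001.

\bibitem{WMZ11} M. Wang, X. Meng, L. Zhang. Consolidating virtual machines with
dynamic bandwidth demand in data centers. INFOCOM 2011.

\bibitem{ZJS18} Y. Zhang, R. Jiang, S. Shen. Ambiguous chance-constrained binary
programs under mean-covariance information. SIAM J. Optim. 28, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:profile}: Few profiles suffice}
\label{app:profile}

We modify a plan of slack $0$ in three stages, each of which adds $1$ to the
slack. We then count the profiles that can result. The only properties of $w$
that we use are parts (ii) and (iii) of Lemma~\ref{lem:W}. By (iii), scaling a
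vector down does not increase $w$.

\subsection{Much riskier contents go to larger bins}

Process the surviving labels once each, in nonincreasing order of level. Suppose
that the current label $(s,t)$ is in bin $j$. Call a bin \emph{low} if it is
closed or its level is at most $\delta t$. If no low bin precedes $j$, do
nothing. Otherwise let $i<j$ be the first low bin.
\begin{itemize}
\item If $\mu\cdot x_i\le c_i-c_j$, put $x_j+x_i$ in bin $i$ with the label
$(s,t)$, and close bin $j$. This includes the case that $i$ is closed.
\item Otherwise let $\theta=(c_i-c_j)/(\mu\cdot x_i)<1$. Put $x_j+\theta x_i$ in
bin $i$ and $(1-\theta)x_i$ in bin $j$, and exchange the two labels.
\end{itemize}
In both cases the constraints on the means keep slack $0$. A bin whose label is
unprocessed keeps slack $0$ in both constraints. The label of an open low bin is
unprocessed, so the contents that go with $(s,t)$ end with $w\le t+\delta t$.
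Processed labels and their contents are never touched again. The result has
slack $1$, and its price has not increased.

Just after $(s,t)$ is processed, no bin that precedes it is low for $t$. This
remains true. Indeed, a later exchange involves bins $i<j$ with $i$ low for some
$t'\le t$, and hence low for $t$, so both bins come after the bin of $(s,t)$. At
the end the open bins are therefore $1,\dots,k'$ for some $k'$, and
\begin{equation}\label{eq:mono}
t_j<t_i/\delta\qquad\text{whenever } i<j\le k' .
\end{equation}

\subsection{Sorting among bins of similar capacity}

Divide $[k']$ into \emph{groups}: the maximal intervals on which both
$\lfloor\log_2j\rfloor$ and $\lfloor\log_{1+\delta}(c_1/c_j)\rfloor$ are
constant. Put $L=\log(2nk)$. There are $O_\delta(L)$ groups, and the capacities
in a group differ by a factor of at most $1+\delta$.

In each group, permute the contents together with their labels so that the
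levels are nonincreasing. This preserves (\ref{eq:mono}) and the price. Let
$c'_j$ be the capacity of the bin from which the contents of $j$ came. The $c_j$
are nonincreasing, so every prefix sum of $c_j-c_j'$ within the group is
nonnegative, and the total is zero. Hence there are amounts $e_{ji}\ge0$, for
$i<j$ in the group, such that every $j$ sends a total of $(c_j'-c_j)^+$ and
every $i$ receives a total of $(c_i-c'_i)^+$. For all such pairs, move the
vector $(e_{ji}/c_j')x_j$ from bin $j$ to bin $i$.

A sender is scaled by $c_j/c_j'\in[1/(1+\delta),1]$, so it has slack $2$. The
mean of a receiver $i$ grows by at most $c_i-c_i'$, because
$\mu\cdot x_j\le c_j'$. The coefficients that it receives sum to at most
$\delta$, and they multiply vectors with
$w\le(1+\delta)t_j\le(1+\delta)t_i$. By Lemma~\ref{lem:W}(iii) it ends with
$w\le(1+\delta)^2t_i$. The plan now has slack $2$.

\subsection{Making the level constant on blocks}

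Let $\eta=\delta^4/8$. Suppose that the level changes $\ell_G$ times inside the
group $G$. Cut $G$ into consecutive \emph{blocks} of
$\lceil\eta|G|/(\ell_G+1)\rceil$ bins, the last possibly shorter. Call a block,
and each of its bins, \emph{mixed} if the level is not constant on the block.
There are at most $\ell_G$ mixed blocks in $G$. If there is one, then
$\eta|G|/(\ell_G+1)>1$, so each block has at most $2\eta|G|/(\ell_G+1)$ bins.
Thus at most $2\eta|G|$ bins of $G$ are mixed.

Let $B_m=\{j\le k':2^m\le j<2^{m+1}\}$. This is a union of groups, and $B_0$ has
no mixed bin. We repair the mixed bins of $B_m$ with the help of $B_{m-1}$. This
is done at once for all $m\ge1$ with $B_m\ne\emptyset$, using the labels from
before the repair.

Note that $|B_{m-1}|=2^{m-1}$. Let $A$ be the set of its bins that are not mixed
and whose price is at most three times the average price in $B_{m-1}$. Then
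\[
|A|\ge(2/3-2\eta)2^{m-1}\ge2^{m-2},
\]
so $B_m$ has at most $2\eta2^m\le8\eta|A|$ mixed bins. Let $a\in A$ minimize
$s_a$, and put $s^\circ=s_a/\delta$. Treat each mixed block of $B_m$ as follows.
\begin{itemize}
\item If some capacity in the block is less than $s^\circ$, remove all the
contents of the block and close its bins.
\item Otherwise remove from each bin $j$ of the block a fraction of $x_j$ whose
mean is $\min\{s^\circ,\mu\cdot x_j\}$. Give the bin the label
$(s^\circ,t^\circ)$, where $t^\circ$ is the level of the first bin of the block.
Since $s^\circ\le c_j$ and $t^\circ\ge t_j$, the bin has slack $2$.
\end{itemize}
Each mixed bin gives up a fraction of its contents whose mean is at most
$2s^\circ$. Divide the sum of the removed vectors equally among the bins of $A$.

Consider the share received by $i\in A$. Its mean is at most
\[
8\eta\cdot2s^\circ=2\delta^3s_a\le
\bigl((1+\delta)^{-2}-(1+\delta)^{-3}\bigr)s_i .
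\]
The share is a combination of vectors $x_j$ with coefficients that sum to at
most $8\eta=\delta^4$. By (\ref{eq:mono}), each of these vectors has
$w(x_j)\le(1+\delta)^2t_i/\delta$. By Lemma~\ref{lem:W}(iii) the share has
$w\le\delta(1+\delta)^2t_i$, and by (ii) bin $i$ ends with
$w\le(1+\delta)^3t_i$. The plan now has slack $3$.

By (\ref{eq:mono}), (P1) and (P2), every new label in $B_m$ has price
\[
\hat f(s^\circ,t^\circ)\le\hat f(s_a/\delta,t_a/\delta)
=\delta^{-\nu}\hat f(s_a,t_a).
\]
In SP-MWOP we have $\nu=0$, so the maximum does not increase. In the other two
problems, the new labels in $B_m$ cost in total at most
$2\eta2^m\cdot3\delta^{-1}/2^{m-1}=12\eta/\delta\le\delta$ times the old price
of $B_{m-1}$. Summing over $m$ gives the factor $1+\delta$.

\subsection{Counting the profiles}

Write $t_j=\tau(1+\delta)^{l_j}$ for the levels after the second stage. Then
$0\le l_j\le O_\delta(L)$. The sequence $(l_j)$ increases only between groups,
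and by (\ref{eq:mono}) each increase is $O_\delta(1)$. Its total variation is
therefore $O_\delta(L)$. In particular $\sum_G\ell_G=O_\delta(L)$, and there are
$O_\delta(L)$ blocks.

The final profile is determined by the following data:
\begin{itemize}
\item the number $k'$, which determines the groups;
\item the numbers $\ell_G$, which determine the blocks;
\item the value $l_1$, and the differences between the values of $l$ at the
first bins of consecutive blocks;
\item one bit per block, saying whether it is closed.
\end{itemize}
Apart from $k'$, this is a sequence of $O_\delta(L)$ integers whose absolute
values sum to $O_\delta(L)$. It can be written in unary with $O_\delta(L)$
symbols. Enumerating all such descriptions gives a list of
$k\,2^{O_\delta(L)}=(2nk)^{O_\delta(1)}$ profiles. \qed

\section{Proof of Lemma~\ref{lem:round}: Rounding all bins at once}
\label{app:round}

For $y\in[0,1]^n$ define
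\[
\Psi(y)=y^T\Sigma y+(1+\delta)\sum_iV_iy_i(1-y_i).
\]
Since $\lambda\le1$, we have $y^T\Sigma y\le\Psi(y)\le(1+\delta)W(y)$.

We move $x$ in small steps, changing only entries that lie strictly between $0$
and $1$. A bin is \emph{active} while it has more than $h$ such fractional
entries. Let $\Delta_j$ be the total change of $\Psi(x_j)$ in the steps that
begin with $j$ active. Put
\[
\theta=\frac{1+\ln k}{b^2},\qquad \omega_j=e^{\theta\Delta_j},\qquad
\gamma_0=\frac1{2n^2(1+\ln k)} .
\]

\paragraph{Choosing a direction.}
Suppose that some bin is active, and let $N$ be the total number of fractional
entries. A service with a fractional entry has at least two of them. So we can
form $p\ge N/3$ disjoint pairs of fractional entries, each pair belonging to a
single service. A vector $u\in\R^p$ defines a direction $d=(d_1,\dots,d_k)$,
with values $u_e$ and $-u_e$ on the two entries of pair $e$ and $0$ elsewhere.
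Moving along $d$ keeps every service fully assigned. We require
\begin{equation}\label{eq:lin}
\mu\cdot d_j=0\quad\text{and}\quad\nabla\Psi(x_j)\cdot d_j=0
\qquad\text{for every active }j .
\end{equation}
These are fewer than $2N/h\le p\delta/2$ linear equations.

The quadratic form $F(u)=\sum_{j\text{ active}}\omega_jd_j^T\Sigma d_j$ is
positive semidefinite. Each pair has at most one entry in a given bin, so the
diagonal part of $F$ is $F_0(u)=\sum_{j\text{ active}}\omega_jd_j^TDd_j$. Rows
of $F$ with zero diagonal vanish. After the other coordinates are scaled to make
the diagonal $1$, the trace is at most $p$, so at most $p/(1+\delta)$
eigenvalues exceed $1+\delta$. Hence $F\le(1+\delta)F_0$ on a subspace of
dimension at least $p\delta/(1+\delta)\ge p\delta/2$. This subspace contains a
unit vector $u$ that satisfies (\ref{eq:lin}), and linear algebra finds one.
With $q_j=d_j^T(\Sigma-(1+\delta)D)d_j$ we then have
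\begin{equation}\label{eq:quad}
\sum_{j\text{ active}}\omega_jq_j\le0,\qquad |q_j|\le2nb^2 ,
\end{equation}
where the second bound uses $\|d_j\|\le1$.

Choose the sign of $u$ so that $\sum_jx_j\cdot d_j\ge0$. Replace $x$ by
$x+\gamma d$, where $\gamma\le\gamma_0$ is as large as possible subject to all
entries staying in $[0,1]$.

\paragraph{The number of steps.}
A step increases $\sum_j\|x_j\|^2$ by at least $2\gamma^2$, and this sum never
exceeds $n$. So the values $\gamma^2$ of all steps sum to at most $n$. A step
with $\gamma<\gamma_0$ makes an entry integral. There are therefore at most
$n/\gamma_0^2+nk$ steps.

\paragraph{The error.}
By (\ref{eq:lin}), a step preserves the mean of each active bin and changes its
$\Delta_j$ by exactly $\gamma^2q_j$. By (\ref{eq:quad}),
$|\theta\gamma^2q_j|\le\gamma/n\le1$. Using $e^v\le1+v+v^2$ for $|v|\le1$ and
(\ref{eq:quad}) again, the step multiplies $\sum_{j=1}^k\omega_j$ by at most
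$1+\gamma^2/n^2$. This sum starts at $k$, so it never exceeds $ek$.
Consequently $\Delta_j\le b^2$ at all times.

Let $x_j^0$ be the initial vector of bin $j$, and let $y$ be its vector at the
first moment when it is inactive. Then $\mu\cdot y=\mu\cdot x_j^0$, and
\[
\sqrt{y^T\Sigma y}\le\sqrt{\Psi(x_j^0)+b^2}\le(1+\delta)w(x_j^0)+b .
\]
When no bin is active, assign each service to any bin in which its entry is
positive. The vector $1_{S_j}$ differs from $y$ in at most $h$ entries, each by
at most $1$. This adds at most $hb$ to the mean and, by the triangle inequality,
at most $hb$ to the standard deviation. Zero entries never change. \qed

\section{Proof of Theorem~\ref{thm:factor}: Few common factors}
\label{app:factor}

Use the surrogate $W(x)=\|A^Tx\|^2+V'\cdot x$. Then $w(1_S)=\sigma(S)$, and
Lemma~\ref{lem:W} holds with $\rho=1$. Take $h=3(d+2)$, and define $\tau$ and
$H$ from $h$ as before. Lemma~\ref{lem:profile} and the proof of
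Theorem~\ref{thm:alg} are unchanged, so it remains to prove
Lemma~\ref{lem:round} for this $W$ and $h$.

Form pairs as in Appendix~\ref{app:round}. For each active bin, require that
$\mu\cdot x_j$, $V'\cdot x_j$ and $A^Tx_j$ stay fixed. These are fewer than
$(d+2)N/h=N/3\le p$ equations, so there is a nonzero direction. Follow it until
an entry becomes integral, and repeat while some bin is active. Then assign the
services as before. After a bin becomes inactive, its mean and $\|A^Tx_j\|$ each
grow by at most $hb$, and $V'\cdot x_j$ grows by at most $hb^2$. So $w(x_j)$
grows by at most $b\sqrt{h^2+h}\le(h+1)b$. \qed

\section{Proof of Lemma~\ref{lem:gap}: The gap problem}
\label{app:gap}

\subsection{2-to-1 games}

A \emph{2-to-1 game} is a bipartite multigraph with sides $U$ and $U'$ and no
isolated vertices. Each edge $e=(u,v)$, with $u\in U$ and $v\in U'$, carries a
map $p_e:[2R]\to[R]$ under which every element has exactly two preimages. A
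labeling gives each $u\in U$ a label $\ell(u)\in[R]$ and each $v\in U'$ a label
$\ell(v)\in[2R]$. It satisfies $e$ if $p_e(\ell(v))=\ell(u)$. The \emph{value}
of the game is the largest fraction of edges that a labeling satisfies. We use
the 2-to-1 theorem with imperfect completeness.

\begin{theorem}[\cite{KMS17,DKKMS18,BKS19,KMS18}]\label{thm:games}
For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish
2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.
\end{theorem}

Let $k\ge16$ be a large perfect square, and put $\beta=k-2$ and
$\zeta=k^{-8}/32$. Below, $e=(u,v)$ is a uniformly random edge. Inner products
and norms of functions are taken with respect to the uniform probability
measure.

\subsection{An operator on pairs of colors}

Let $\Omega=[k]^2$. Draw four distinct colors $a_1,a_2,a_3,a_4$ at random. With
probability $1-2/k$ output the two elements $(a_1,a_2),(a_3,a_4)$ of $\Omega$.
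With probability $1/k$ each, output $(a_1,a_1),(a_3,a_4)$ or
$(a_1,a_2),(a_3,a_3)$. This distribution is symmetric, its marginals are
uniform, and the two elements never share a color. Let $T$ be the corresponding
self-adjoint Markov operator. It is the operator of \cite{GS13}. We need a
spectral bound with the exact leading constant.

\begin{lemma}\label{lem:T}
On functions of mean zero, $T$ has norm at most $2/\beta$.
\end{lemma}

\begin{proof}
Antisymmetric functions are mapped to $0$. The symmetric functions are spanned
by three kinds of invariant subspaces.

The first is spanned by the indicators of the diagonal and of its complement.
Its eigenvalues are $1$, on the constants, and $-1/(k-1)$.

For the second, let $\chi:[k]\to\R$ be nonzero with sum zero. Let $\chi_1(a,a')$
equal $\chi(a)+\chi(a')$ off the diagonal and $0$ on it. Let $\chi_2(a,a')$
equal $\chi(a)$ on the diagonal and $0$ off it. Direct averaging gives
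\[
T\chi_1=-\frac{2}{k-1}(\chi_1+\chi_2),\qquad
T\chi_2=-\frac{\chi_1}{(k-1)(k-2)} .
\]
The eigenvalues are $-\bigl(1\pm\sqrt{1+2/\beta}\bigr)/(k-1)$. Their absolute
values are at most $(2+1/\beta)/(\beta+1)\le2/\beta$.

The third consists of the symmetric functions that vanish on the diagonal and
have zero row sums. For such a function, the sum over unordered pairs that avoid
a color $a$ is $0$. The sum over those that avoid two colors $a,a'$ is its value
at $(a,a')$. The eigenvalue is therefore $2/((k-1)(k-3))\le2/\beta$. \qed
\end{proof}

On functions on $\Omega^R$, let $J$ be the projection onto the constants, and
let $P$ be the involution that swaps the two colors in every one of the $R$
pairs. Then
\begin{equation}\label{eq:psd}
I+P+\beta\,(T^{\otimes R}-J)\succeq0 .
\end{equation}
Indeed, multiplying $T^{\otimes R}-J$ by $P$ on either side does not change it.
So the operator in (\ref{eq:psd}) vanishes on the $(-1)$-eigenspace of $P$. On
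the $(+1)$-eigenspace it equals $2I+\beta(T^{\otimes R}-J)$, and
$\|T^{\otimes R}-J\|\le2/\beta$ by Lemma~\ref{lem:T}.

\subsection{The covariance matrix}

There is a service $i=(v,x,m)$ for every $v\in U'$, $x\in[k]^{2R}$ and
$m\in[k^2]$. Its weight is $\pi_i=\Pr[v]\,k^{-2R-2}$. For a real vector $\xi$
indexed by the services, define:
\begin{itemize}
\item $\xi_v(x)$, the average of $\xi_{(v,x,m)}$ over $m$;
\item $\xi_e:\Omega^R\to\R$, the function $\xi_v$ with its arguments arranged so
that the $l$th pair consists of the two coordinates in $p_e^{-1}(l)$, in
increasing order;
\item $\xi_u=\E[\xi_e\mid u]$, and its mean $\alpha_u$.
\end{itemize}
Put $\kappa=\beta$ for the class $\Cp_\lambda$ and $\kappa=2\sqrt k$ for the
class $\Cs_\lambda$. In both cases $2\sqrt k\le\kappa\le\beta$. Let $\Sigma_0$
be the symmetric matrix of the quadratic form
\[
Q(\xi)=\sum_i\pi_i\xi_i^2+\E_e\ip{\xi_e}{P\xi_e}
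+\beta\,\E_u\ip{\xi_u}{T^{\otimes R}\xi_u}-(\beta-\kappa)\,\E_u\alpha_u^2 ,
\]
and let
\[
\Sigma=(1-\lambda)\Sigma_0+\lambda\,\mathrm{diag}(\Sigma_0).
\]
This rational matrix can be computed in polynomial time.

By Jensen's inequality, $\sum_i\pi_i\xi_i^2\ge\E_e\|\xi_e\|^2$. Since
$I+P\succeq0$, a second use of Jensen's inequality and (\ref{eq:psd}) give
\[
Q(\xi)\ge\E_u\ip{\xi_u}{\bigl(I+P+\beta(T^{\otimes R}-J)\bigr)\xi_u}
+\kappa\,\E_u\alpha_u^2\ge0 .
\]
The matrices $\Sigma$ and $\Sigma_0$ have the same diagonal $D$, so
$\Sigma\succeq\lambda D$. If $\kappa=\beta$, no coefficient of $Q$ is negative.
Thus $\Sigma$ is in the required class.

Each of the three expectations in $Q$ has the form $\E[\xi_i\xi_{i'}]$, where
$i$ has law $\pi$ and the last component of $i'$ is uniform and independent of
everything else. The coefficient of $\xi_i^2$ in such an expectation lies in
$[0,\pi_i/k^2]$. Hence
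\begin{equation}\label{eq:diag}
(1-1/k)\pi_i\le V_i\le(1+1/k)\pi_i\le2 .
\end{equation}

\subsection{The Yes case}

Suppose that $\ell$ satisfies at least a $1-\zeta$ fraction of the edges. For a
color $a$ let $S_a=\{(v,x,m):x_{\ell(v)}=a\}$, and take $\xi=1_{S_a}$. Then
$\pi(S_a)=\alpha_u=1/k$ and $\ip{\xi_e}{P\xi_e}=1/k^2$.

If two edges $e,e'$ at $u$ are both satisfied, then $\xi_e$ and $\xi_{e'}$
vanish unless pair number $\ell(u)$ contains the color $a$. Hence
$\ip{\xi_e}{T^{\otimes R}\xi_{e'}}=0$. For any other two edges this inner
product is at most $1/k$. It follows that
\[
Q(1_{S_a})\le\frac1k+\frac1{k^2}+\frac{2\beta\zeta}{k}
-\frac{\beta-\kappa}{k^2}\le\frac{\kappa+5}{k^2}.
\]
With (\ref{eq:diag}), this gives
\[
\sigma(S_a)^2\le y:=(1-\lambda)\frac{\kappa+5}{k^2}+\lambda\frac{1+1/k}{k}.
\]

\subsection{The No case}

Suppose that the value of the game is at most $\zeta$. Let $S$ be any set of
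services, and put $\xi=1_S$ and $\alpha=\pi(S)=\E_u\alpha_u$. The functions
$\xi_v,\xi_e,\xi_u$ take values in $[0,1]$.

For $l\in[R]$, let $\xi_{u,l}$ be the conditional expectation of $\xi_u$ given
the $l$th pair, minus the mean of $\xi_u$. Define $\xi_{e,l}$ in the same way,
and put $Y_u=\sum_l\|\xi_{u,l}\|^2\le1$. In the orthogonal (Efron--Stein)
decomposition over the $R$ pairs, $T^{\otimes R}$ has norm at most $(2/\beta)^d$
on the part of degree $d$. Since $\|\xi_u\|^2\le\alpha_u$, we get
\begin{equation}\label{eq:level}
\beta\ip{\xi_u}{(T^{\otimes R}-J)\xi_u}\ge-2Y_u-4\alpha_u/\beta .
\end{equation}

Put $\theta=k^{-2}$, and call $u$ \emph{influential} if
$\|\xi_{u,l}\|\ge\theta$ for some $l$.

\paragraph{Few vertices are influential.}
Label each influential $u$ by such an $l$. We have
$\xi_{u,l}=\E[\xi_{e,l}\mid u]$ and $\|\xi_{e,l}\|\le1$. So
$\|\xi_{e,l}\|\ge\theta/2$ for at least a $\theta/2$ fraction of the edges at
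$u$.

Let $\xi_v=\sum_{A\subseteq[2R]}\xi_v^A$ be the orthogonal decomposition over
the $2R$ single coordinates. Let $\mathcal L_v$ be the set of $l'\in[2R]$ with
\[
\sum_{A\ni l',\,|A|\le2}\|\xi_v^A\|^2\ge\theta^2/8 .
\]
The left sides sum to at most $2$, so $|\mathcal L_v|\le16/\theta^2$. The
function $\xi_{e,l}$ is the sum of the $\xi_v^A$ over the nonempty
$A\subseteq p_e^{-1}(l)$. Therefore $\|\xi_{e,l}\|\ge\theta/2$ implies that
$\mathcal L_v$ meets $p_e^{-1}(l)$.

Label each $v$ by a random element of $\mathcal L_v$, if there is one, and label
all remaining vertices arbitrarily. The expected fraction of satisfied edges is
at least $\Pr[u\text{ is influential}]\cdot\theta^3/32$. Hence
\[
\Pr[u\text{ is influential}]\le32\zeta/\theta^3=k^{-2}.
\]

\paragraph{The other vertices have small $Y_u$.}
Suppose that $u$ is not influential. Each point of $\Omega$ has measure
$k^{-2}$, so $|\xi_{u,l}|\le k\theta=1/k$ everywhere. The function
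$G=\sum_l\xi_{u,l}$ is a sum of independent centered variables, and so
$\E G^4\le3Y_u^2+k^{-2}Y_u$. By H\"older's inequality,
\[
Y_u=\ip{\xi_u}{G}\le\alpha_u^{3/4}(\E G^4)^{1/4}.
\]
If $Y_u\ge k^{-2}$, this gives $Y_u^4\le4\alpha_u^3Y_u^2$. In either case,
$Y_u\le2\alpha_u^{3/2}+k^{-2}$.

\paragraph{The variance of $S$.}
Combine the two cases, and use
$2\alpha_u^{3/2}\le\sqrt k\,\alpha_u^2+\alpha_u/\sqrt k$. This gives
\[
\E_uY_u\le\sqrt k\,\E_u\alpha_u^2+\alpha/\sqrt k+2k^{-2}.
\]
The first term of $Q(1_S)$ equals $\alpha$, and the second is nonnegative. By
(\ref{eq:level}), $\kappa\ge2\sqrt k$ and $\E_u\alpha_u^2\ge\alpha^2$,
\[
Q(1_S)\ge\Gamma_0(\alpha):=
\Bigl(1-\frac2{\sqrt k}-\frac4\beta\Bigr)\alpha
+(\kappa-2\sqrt k)\,\alpha^2-\frac4{k^2}.
\]
With (\ref{eq:diag}) we obtain
\[
\sigma(S)^2\ge\Gamma(\alpha):=(1-\lambda)\Gamma_0(\alpha)+\lambda(1-1/k)\alpha .
\]
The function $\Gamma$ is convex and increasing on $[0,1]$, since $k\ge16$.

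\subsection{The size of the gap}

Let $k\to\infty$. For $\Cp_\lambda$ we have $\kappa/k\to1$, so $ky\to1$ and
$k\Gamma(1/k)\to2-\lambda$. For $\Cs_\lambda$ we have $\kappa/k\to0$, so
$ky\to\lambda$ and $k\Gamma(1/k)\to1$. In both cases $\Gamma(1/k)/y\to\rho^2$,
also when $\rho=\infty$. Fix $k$ with $\Gamma(1/k)\ge r'^2y$.
Lemma~\ref{lem:gap} now follows from Theorem~\ref{thm:games}. \qed

\end{document}
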